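\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\given}{\,|\,}
\begin{document}
\title{Secure D2D Coded Caching under Degree-Limited Connectivity via Hypercube Faces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure device-to-device (D2D) coded caching, \(K\) users with caches of
size \(M\) serve one another's requests from a library of \(N\) files, and no
user may learn about a file it did not request. We ask how small the sum load
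\(R\) of one broadcast round can be when each user has at most \(h\)
neighbors, and which topology is best. On the \(h\)-dimensional hypercube and
every graph that covers it, we place secret shares on faces and achieve
\((M,R)=(N/(h+1-g)+1+1/g,\,K/g)\) for \(g=1,\ldots,h\). The memory term
proportional to \(N\) is \(g\) times smaller than that of the known lifting
construction. We prove three converses. First, every secure linear scheme on
every graph of maximum degree \(h\) satisfies
\((1-\sqrt{2h/N})(N/M+K/R)\le h+1\). Hence, for fixed \(h\) and
\(N\to\infty\), all \(h\) points are optimal over topologies and linear
schemes jointly. Second, if \(N\ge h\) and \(h\) channels suffice to separate
the broadcasts, the whole memory-sharing curve is within two file units of
memory of the optimum among schemes that encode files separately, linearly or
not. Without secrecy this characterization is exact. Third, with no
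restriction on the code, the construction is within a factor \(3\) of the
best per-user load on any graph of maximum degree \(h\), given three extra
file units of memory.
\end{abstract}

\section{Introduction}

A cache in a secure D2D network has two jobs. It is the only source of what
its owner broadcasts, and it is the side information with which its owner
decodes. When each device reaches at most \(h\) others, both jobs depend on
the connectivity graph. We treat this graph as part of the design and look
for the best memory--load tradeoff that \(h\) neighbors allow.

The Maddah-Ali--Niesen (MAN) scheme \cite{MAN} lets one transmission serve
several users of a shared link. It has been extended to fully connected D2D
networks \cite{JCM}, and both versions have been made secure against curious
users \cite{PCC,ZY}. Fang, Liu, and Kang \cite{FLK} recently treated a cycle
on which each user hears its \(h\) nearest neighbors. Their lifting
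construction runs one secure shared-link scheme at each sender. With \(N\)
files and \(K\) users, it reaches sum load \(K/g\) at memory
\begin{equation}
M_g^{\rm lift}=\frac{gN}{h+1-g}+1+\frac1g\quad(1\le g<h),
\qquad M_h^{\rm lift}=hN.
\label{eq:lift}
\end{equation}
For small caches, the multicast gain \(g\) is thus about \(hM/N\), the number
of library copies held in a neighborhood. They prove that this is optimal
within a factor \(15\) on the cycle when \(N\ge K\). We show that other
graphs of the same degree do much better. On a hypercube with a large
library, two library copies per neighborhood support a gain of about \(h/2\).

Our construction attaches one share of every file to each
\((g-1)\)-dimensional face of the hypercube and stores it at the vertices of
that face. A user then employs the same stored share both to transmit and to
cancel interference from \(g-1\) different senders. Lifting pays for these
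\(g\) uses separately.

The converse of \cite{FLK} relies on blocks of users that hear few outside
senders. A general graph need not contain such blocks. Our converses instead
attach a quantity to each sender, such as a chain of subspaces or a noisy copy
of its cache. Decoding bounds the sum of these quantities over a
neighborhood, and the degree limits how often each sender is counted.

\subsection{Contributions and Main Results}

Call a graph a \emph{cube network} if it covers the \(h\)-dimensional
hypercube (Definition~\ref{def:cube}). Such a network has at least \(2^h\)
users. Memory and load are measured in file units.

\emph{A face construction.}
Every cube network securely achieves
\[
M=\frac{N}{h+1-g}+1+\frac1g,\qquad R=\frac Kg,\qquad g=1,\ldots,h
\]
(Theorem~\ref{thm:face}). If \(4\mid h\), \(M=2N/h\), and \(N\) is large,
this gives load \(2K/h\), whereas every secure scheme on the cycle of degree
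\(h\) needs load at least \(K/8\) (Corollary~\ref{cor:cycle}).

\emph{A linear converse for every topology.}
On every graph of maximum degree at most \(h\), every secure linear scheme
satisfies
\[
\Bigl(1-\sqrt{2h/N}\Bigr)\Bigl(\frac NM+\frac KR\Bigr)\le h+1
\]
(Theorem~\ref{thm:linear}). Coding across files and cooperation among senders
are allowed. For fixed \(h\) and \(N\to\infty\), each of the \(h\) points
above meets the limit \(N/M+K/R=h+1\).

\emph{The whole curve for file-wise placement.}
Suppose that \(N\ge h\), that \(h\) channels suffice to separate the
broadcasts, and that placement encodes each file separately. All maps may be
nonlinear. At any load on our memory-sharing curve, no such secure scheme
saves more than two file units of memory (Theorem~\ref{thm:filewise} and
Corollary~\ref{cor:filewise}). Without secrecy there is no gap, and we obtain
the exact file-wise tradeoff (Theorem~\ref{thm:ns}).

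\emph{A factor-\(3\) guarantee for unrestricted schemes.}
If any secure scheme on any graph of maximum degree at most \(h\) achieves
\((M,R)\), then every cube network achieves per-user load at most \(3R/K\) at
memory \(M+3\). Moreover, the least memory at which such a graph can attain
the minimum load \(K/h\) lies in \([N-1,\,N+1+1/h]\)
(Corollary~\ref{cor:general}). Lifting uses \(hN\). We do not determine the
exact tradeoff for unrestricted schemes.

\subsection{Related Work}

The closest work is \cite{FLK}, whose model we keep except for the graph. Its
lifting construction uses only regularity, so \eqref{eq:lift} is also the
earlier benchmark on cube networks. Our transmissions are the keyed MAN sums
of \cite{PCC,ZY}, and our shares come from a standard ramp scheme \cite{BM}.

For combination networks, Zewail and Yener \cite{ZYcomb} run a separate MAN
scheme at each relay. Wan et al.\ \cite{Wan1,Wan2} improve on this by reusing
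a cached packet for several relays and delivering only some packets of an
outer maximum-distance-separable (MDS) code. We use both ideas. The new
ingredient is the face placement, under which a user's storage as a sender
also provides all its side information as a receiver. The hypercube in
\cite{WCJ} indexes packets in order to reduce subpacketization, and is not the
communication graph. Distance-limited broadcasts with relaying are studied for
distributed computing on a ring in \cite{HCWSW}.

Yu, Maddah-Ali, and Avestimehr \cite{YMA} determine the non-secure shared-link
tradeoff for large libraries within a factor \(2\), and exactly for at most
five users. The secure shared-link tradeoff is known exactly for three users
\cite{FLK3}. From \cite{YMA} we borrow the user-by-user chain rule and the use
of demand families with common requests. To apply that chain rule with many
senders, we use conditional copies \cite{ZhY}, drawn separately at each node
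as in Tian's converse for regenerating codes \cite{Tian}. The linear converse
uses a filtration by slope in the manner of Harder and Narasimhan \cite{HN},
together with the usual uncrossing of subspaces by sums and intersections.

\subsection{Square-Grid Specialization}

Nearest-neighbor communication on a square torus with side divisible by four
is a cube network with \(h=4\), and four channels separate its broadcasts
(Lemma~\ref{lem:examples}). All our results therefore apply to this grid. The
required memories are as follows.
\[
\begin{array}{l|cccc}
\text{Sum load} & K & K/2 & K/3 & K/4\\ \hline
\text{Lifting \eqref{eq:lift}} & N/4+2 & 2N/3+3/2 & 3N/2+4/3 & 4N\\
\text{Theorem~\ref{thm:face}} & N/4+2 & N/3+3/2 & N/2+4/3 & N+5/4
\end{array}
\]

\section{System Model}
\label{sec:model}

\subsection{Secure Degree-Limited D2D Model}

We use \([n]\) for \(\{1,\ldots,n\}\). A set in a subscript or superscript
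denotes the corresponding tuple, and \({<}n\) abbreviates \([n-1]\). All
alphabets are finite. Throughout, \(h\ge2\) and \(N\ge2\).

The users are the vertices of a simple undirected graph on \([K]\) with
maximum degree at most \(h\). The set of neighbors of \(u\), excluding \(u\),
is \(\cN(u)\). The files \(W_1,\ldots,W_N\) are independent and uniform on a
common alphabet. Entropies are normalized so that \(H(W_n)=1\).

Each cache \(Z_u\) is a function of the files and an independent seed \(Q\).
Given a public demand \(\bd\in[N]^K\), user \(v\) broadcasts a function
\(X_v^\bd\) of \(Z_v\) to its neighbors. A \emph{scheme} with memory \(M\) and
load \(R\) satisfies, for all \(u\) and \(\bd\),
\begin{equation}
H(Z_u)\le M,\qquad \sum_{v=1}^K H(X_v^\bd)\le R,\qquad
H\bigl(W_{d_u}\given Z_u,X^\bd_{\cN(u)}\bigr)=0.
\label{eq:scheme}
\end{equation}
In particular, \((Z_u,Z_{\cN(u)})\) determines the library. The scheme is
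\emph{secure} if, for all \(u\) and \(\bd\),
\begin{equation}
I\bigl(W_{[N]\setminus\{d_u\}};Z_u,X^\bd_{\cN(u)}\bigr)=0.
\label{eq:secure}
\end{equation}

Two of our converses concern the following classes.

\begin{definition}[Linear and file-wise schemes]
A scheme is \emph{linear} if the files and the seed are uniform vectors over
a finite field and all \(Z_u\) and \(X_v^\bd\) are linear in them. It is
\emph{file-wise} if \(Q=(Q_0,\ldots,Q_N)\) has independent components and
\(Z_u=(Z_{u,0},\ldots,Z_{u,N})\), where \(Z_{u,0}\) is a function of \(Q_0\)
and \(Z_{u,n}\) is a function of \((W_n,Q_n)\) for \(n\in[N]\). These
functions and the delivery maps are arbitrary.
\end{definition}

\begin{definition}[\(h\)-channel network]
The graph is an \emph{\(h\)-channel network} if some map \(c:[K]\to[h]\) is
injective on every \(\cN(u)\).
\end{definition}

If user \(v\) transmits on channel \(c(v)\), this condition says that no user
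hears two neighbors on the same channel. A pair \((M,R)\) is \emph{achievable}
in a class if it is a limit of pairs attained by schemes of that class.
Concatenating independent schemes gives memory sharing. Our converse
inequalities are continuous in \((M,R)\), so they extend to achievable pairs.

\subsection{Non-Secure Benchmark Model}

The non-secure model keeps \eqref{eq:scheme} and drops \eqref{eq:secure}. To
treat the two models together, say that a scheme has \emph{residual} \(f\) if
\(H(W_{[N]}\given Z_u)\ge fN\) for every \(u\).

\begin{lemma}[Residual uncertainty]
\label{lem:residual}
Every scheme has residual \(1-M/N\). Every secure scheme has residual \(1\).
\end{lemma}

\begin{IEEEproof}
The first claim follows from \(H(Z_u)\le M\). For the second, let \(d_u=1\).
The view of \(u\) determines \((Z_u,W_1)\), so \eqref{eq:secure} gives
\(H(W_{[N]}\given Z_u,W_1)=N-1\). Taking \(d_u=2\) in \eqref{eq:secure} gives
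\(H(W_1\given Z_u)=1\).
\end{IEEEproof}

\section{Main Secure Results}
\label{sec:main}

Let \(e_1,\ldots,e_h\) be the standard basis of \(\mathbb F_2^h\).

\begin{definition}[Cube network]
\label{def:cube}
An \(h\)-regular graph is a \emph{cube network} if it has a labeling
\(\lambda:[K]\to\mathbb F_2^h\) such that the neighbors of each user \(v\)
have labels \(\lambda(v)+e_1,\ldots,\lambda(v)+e_h\). We write \(v^i\) for the
neighbor with label \(\lambda(v)+e_i\), so that \((v^i)^i=v\).
\end{definition}

\begin{lemma}[Examples]
\label{lem:examples}
The \(h\)-dimensional hypercube is a cube network. So is the nearest-neighbor
torus \(\mathbb Z_q^{h/2}\) when \(h\) is even and \(4\mid q\). If \(h\) is a
power of two, every cube network is an \(h\)-channel network. For every
\(h\), there is an \(h\)-channel cube network with \(h2^h\) users.
\end{lemma}

\begin{IEEEproof}
Label the hypercube by the identity. On the torus, map each coordinate modulo
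four to the Gray code \(00,01,11,10\). If \(h=2^k\), identify \([h]\) with
\(\mathbb F_2^k\) and put \(c(v)=\sum_i\lambda(v)_i\,i\). The channels
\(c(v^i)=c(v)+i\) are then distinct. For general \(h\), take the vertex set
\(\mathbb F_2^h\times\mathbb Z_h\), join \((x,j)\) to \((x+e_i,i-j)\) for
each \(i\in[h]\), and give \((x,j)\) label \(x\) and channel \(j\).
\end{IEEEproof}

\subsection{The Face Family}

\begin{theorem}[Secure face family]
\label{thm:face}
On every cube network and for every \(g\in[h]\), there is a secure scheme,
both linear and file-wise, with
\begin{equation}
M=\frac{N}{h+1-g}+1+\frac1g,\qquad R=\frac Kg.
\label{eq:face}
\end{equation}
\end{theorem}

Put \(m_g=1/(h+1-g)\). Let \(\rho_h\) be the piecewise linear function on
\([1/h,1]\) through the points \((m_g,1/g)\), extended by \(\rho_h(m)=1/h\)
for \(m\ge1\). By memory sharing, every cube network securely achieves
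\begin{equation}
(M,R)=\bigl(Nm+2,\;K\rho_h(m)\bigr),\qquad m\ge1/h.
\label{eq:curve}
\end{equation}
For \(a\in[h-1]\), checking the two endpoints shows that
\begin{equation}
a(a+1)\rho_h(m)+(h-a)(h-a+1)m=h+1,\qquad m\in[m_a,m_{a+1}].
\label{eq:segment}
\end{equation}

\subsection{Converses and Optimality Guarantees}

By Lemma~\ref{lem:residual}, the next two theorems apply to secure schemes
with \(f=1\).

\begin{theorem}[Linear converse for every topology]
\label{thm:linear}
On every graph of maximum degree at most \(h\), a linear scheme with residual
\(f\) and \(M,R>0\) satisfies
\begin{equation}
\Bigl(f-\sqrt{2h/N}\Bigr)\Bigl(\frac NM+\frac KR\Bigr)\le h+1.
\label{eq:linear}
\end{equation}
\end{theorem}

The error term does not depend on \(K\), the field, or the file size.
Appendix~\ref{app:linear} contains the proof.

\begin{corollary}[Optimal topology for linear schemes and large libraries]
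\label{cor:linear}
Fix \(h\) and \(g\in[h]\). Let \(M^{\rm lin}(N)\) be the infimum of \(M\) over
all \(K\), all graphs of maximum degree at most \(h\), and all secure linear
schemes with load \(K/g\). Then \(M^{\rm lin}(N)/N\to1/(h+1-g)\) as
\(N\to\infty\), and every cube network attains this limit.
\end{corollary}

\begin{IEEEproof}
For \(N>2h\), \eqref{eq:linear} gives
\(N/M\le(h+1)/(1-\sqrt{2h/N})-g\). Compare with \eqref{eq:face}.
\end{IEEEproof}

\begin{theorem}[File-wise converse]
\label{thm:filewise}
Let \(N\ge h\). On every \(h\)-channel network, a file-wise scheme with
residual \(f\) satisfies
\begin{equation}
a(a+1)\frac RK+(h-a)(h-a+1)\frac MN\ge(h+1)f,\qquad a=0,\ldots,h.
\label{eq:filewise}
\end{equation}
\end{theorem}

Appendix~\ref{app:filewise} proves this theorem with \(h\) staggered demands.

\begin{corollary}[File-wise tradeoff within two file units]
\label{cor:filewise}
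Let \(N\ge h\) and \(m\in[1/h,1]\). On every \(h\)-channel network, secure
file-wise schemes need memory at least \(Nm\) to achieve load
\(K\rho_h(m)\). On every cube network, memory \(Nm+2\) suffices.
\end{corollary}

\begin{IEEEproof}
Choose \(a\in[h-1]\) with \(m\in[m_a,m_{a+1}]\) and subtract
\eqref{eq:segment} from \eqref{eq:filewise}. Achievability is
\eqref{eq:curve}.
\end{IEEEproof}

\begin{theorem}[Unrestricted converse]
\label{thm:general}
On every graph of maximum degree at most \(h\), every secure scheme satisfies
\(M\ge N/h\), \(R\ge K/h\), and
\begin{align}
K(N-1-M)&\le N^K(hR-K),\label{eq:saturation}\\
\frac KR&\le 2+2(h-1)\,\frac{hM+1-N}{N}.\label{eq:general}
\end{align}
\end{theorem}

\begin{corollary}[Factor-\(3\) guarantee and memory for minimum load]
\label{cor:general}
Let \((M,R)\) be securely achievable on a graph of maximum degree at most
\(h\). Then
\begin{equation}
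R\ge\frac K3\,\rho_h\Bigl(\frac{M+1}{N}\Bigr),
\label{eq:three}
\end{equation}
so every cube network achieves per-user load at most \(3R/K\) at memory
\(M+3\). If \(R=K/h\), then \(M\ge N-1\). Every cube network attains per-user
load \(1/h\) at memory \(N+1+1/h\).
\end{corollary}

\begin{corollary}[Separation from the cycle]
\label{cor:cycle}
Let \(4\mid h\), fix a cube network with \(K\) users, and put \(M=2N/h\). For
all large \(N\), this network securely achieves load \(2K/h\), while every
secure scheme on the \(K\)-user cycle with reception radius \(h/2\) has load
at least \(K/8\).
\end{corollary}

Section~\ref{sec:converse} proves Theorem~\ref{thm:general} and the last two
corollaries.

\section{Secure Caching on Hypercube Faces}
\label{sec:face}

Fix a cube network and \(g\in[h]\). For \(S\subseteq[h]\), let
\(\langle S\rangle\) be the span of \(\{e_i:i\in S\}\). A \emph{face} is a
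coset \(x+\langle S\rangle\subseteq\mathbb F_2^h\) with \(|S|=g-1\). Put
\[
z=\binom h{g-1},\qquad D=(h+1-g)z=g\binom hg=h\binom{h-1}{g-1}.
\]
Each point of \(\mathbb F_2^h\) lies in exactly \(z\) faces.

\subsection{Placement and Delivery}

Take a finite field with at least \(3^h\) elements and assign distinct
elements \(\alpha_\phi\) to the faces \(\phi\). Let \(W_n\) consist of \(D\)
field symbols \(W_{n,0},\ldots,W_{n,D-1}\). Draw uniform pads
\(U_{n,0},\ldots,U_{n,z-1}\) and define
\[
p_n(x)=\sum_{t=0}^{z-1}U_{n,t}x^t+\sum_{t=0}^{D-1}W_{n,t}x^{z+t},
\qquad S_n(\phi)=p_n(\alpha_\phi).
\]
Any \(z+D\) of the shares \(S_n(\phi)\) determine \(W_n\). Any \(z\) of them
are independent of \(W_n\), since the pads enter through an invertible
Vandermonde matrix. For each user \(v\) and each \(g\)-subset
\(J\subseteq[h]\), also draw a uniform key symbol \(\kappa_{v,J}\). All files,
pads, and keys are mutually independent.

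User \(u\) stores \(S_n(\phi)\) for every \(n\) and every face
\(\phi\ni\lambda(u)\). The key \(\kappa_{v,J}\) is stored by \(v\) and by the
users \(v^i\), \(i\in J\). For every \(g\)-subset \(J\), user \(v\) broadcasts
\begin{equation}
X_{v,J}=\kappa_{v,J}+\sum_{j\in J}
S_{d_{v^j}}\bigl(\lambda(v)+\langle J\setminus\{j\}\rangle\bigr).
\label{eq:packet}
\end{equation}

\subsection{Recovery, Secrecy, and Cache Accounting}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:face}]
Every face in \eqref{eq:packet} contains \(\lambda(v)\), so \(v\) can form the
packet from its cache. The scheme is linear, and it is file-wise with the keys
as \(Q_0\) and the pads of file \(n\) as \(Q_n\).

\emph{Recovery.}
Fix \(u\), a neighbor \(v=u^i\), and a set \(J\ni i\). For
\(j\in J\setminus\{i\}\), the face
\(\lambda(v)+\langle J\setminus\{j\}\rangle\) contains
\(\lambda(v)+e_i=\lambda(u)\). Hence \(u\) can subtract the key and all
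summands with \(j\ne i\). It obtains the share of \(W_{d_u}\) on the face
\[
\lambda(u)+e_i+\langle S\rangle,\qquad S=J\setminus\{i\}.
\]
Every pair \((S,i)\) with \(|S|=g-1\) and \(i\notin S\) occurs. A face
determines its set \(S\). For fixed \(S\), the vectors \(0\) and \(e_i\),
\(i\notin S\), lie in different cosets of \(\langle S\rangle\). Thus \(u\)
obtains \(D\) distinct shares that it has not cached. Together with its \(z\)
cached shares, they determine \(W_{d_u}\).

\emph{Secrecy.}
A packet \(X_{u^i,J}\) with \(i\in J\) is a function of \(Z_u\) and
\(p_{d_u}\). If \(i\notin J\), its key is not stored by \(u\) and appears in
no other packet. The packets of this second kind are therefore jointly
uniform and independent of all the polynomials and of the keys stored by
\(u\). The view of \(u\) is consequently a function of two tuples. The first
consists of \(p_{d_u}\), the keys of \(u\), and the packets of the second
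kind, and it is independent of \((p_n)_{n\ne d_u}\). The second consists of
\(z\) evaluations of each \(p_n\) with \(n\ne d_u\), and it is independent of
\(W_{[N]\setminus\{d_u\}}\). This proves \eqref{eq:secure}.

\emph{Memory and load.}
A user stores \(Nz\) shares, \(\binom hg=D/g\) keys as a sender, and
\(h\binom{h-1}{g-1}=D\) keys as a receiver. It sends \(D/g\) symbols. Dividing
by the file length \(D\) gives \eqref{eq:face}.
\end{IEEEproof}

\begin{example}[Shares on the links of a square grid]
Take the square torus with side divisible by four, so \(h=4\), and let
\(g=2\). Faces are edges, so each link carries one share of each file, stored
at both of its ends. For each pair of neighbors \(u,u'\), sender \(v\) adds a
key, the share of \(W_{d_u}\) on link \(vu'\), and the share of
\(W_{d_{u'}}\) on link \(vu\). A user stores four shares per file and learns
three more shares of its requested file from each neighbor. Files have
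\(D=12\) symbols and each user sends six, so \((M,R)=(N/3+3/2,\,K/2)\).
\end{example}

\section{Unrestricted Converse and Performance Guarantees}
\label{sec:converse}

In this section the scheme is secure and otherwise arbitrary.

\subsection{A Converse by Local Copies}

Call \(T=(T_v)_{v\in[K]}\) a \emph{local family} if its members are
conditionally independent given \((W_{[N]},Q)\) and the conditional law of
\(T_v\) depends only on \(Z_v\). Put \(\iota_v(T)=I(Z_v;T_v)\). Conditional
independence gives
\(I(W_{[N]},Q;T_{\cN(u)})\le\sum_{v\in\cN(u)}\iota_v(T)\). With
Lemma~\ref{lem:residual}, this yields
\begin{equation}
H\bigl(W_{[N]}\given Z_u,T_{\cN(u)}\bigr)\ge N-\sum_{v\in\cN(u)}\iota_v(T).
\label{eq:leak}
\end{equation}

\begin{lemma}[One copying step]
\label{lem:copy}
Given a local family \(T\), a user \(u\), and \(n\in[N]\), there is a local
family \(T'\) that agrees with \(T\) outside \(\cN(u)\) and satisfies
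\begin{align}
\sum_v\iota_v(T')&\le\sum_v\iota_v(T)+hM+1-N,\label{eq:growth}\\
\sum_vH(X_v^\bd\given T'_v)&\le\sum_vH(X_v^\bd\given T_v)
-H\bigl(W_n\given Z_u,T_{\cN(u)}\bigr)\label{eq:drop}
\end{align}
for every \(\bd\) with \(d_u=n\).
\end{lemma}

\begin{IEEEproof}
Let \(B=(Z_u,T_{\cN(u)})\) and \(\cN(u)=\{v_1,\ldots,v_k\}\). With fresh
randomness for each \(j\), generate \(T'_{v_j}\) from \(Z_{v_j}\) according to
the conditional law of \((B,W_n,Z_{v_1},\ldots,Z_{v_{j-1}})\) given
\(Z_{v_j}\). The result is a local family. By the chain rule and
\eqref{eq:leak},
\[
\sum_jH(Z_{v_j}\given T'_{v_j})=H(Z_{\cN(u)}\given B,W_n)
\ge H(W_{[N]}\given B,W_n)\ge N-1-\sum_j\iota_{v_j}(T).
\]
Since \(\sum_jH(Z_{v_j})\le hM\), this proves \eqref{eq:growth}. Each
\(X_v^\bd\) is a function of \(Z_v\), and \((B,X^\bd_{\cN(u)})\) determines
\(W_n\). Therefore
\begin{align*}
\sum_jH(X^\bd_{v_j}\given T'_{v_j})
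&=\sum_jH(X^\bd_{v_j}\given B,W_n,Z_{v_1},\ldots,Z_{v_{j-1}})
\le H(X^\bd_{\cN(u)}\given B,W_n)\\
&=H(X^\bd_{\cN(u)}\given B)-H(W_n\given B)
\le\sum_jH(X^\bd_{v_j}\given T_{v_j})-H(W_n\given B),
\end{align*}
which is \eqref{eq:drop}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:residual} gives
\(N=H(W_{[N]}\given Z_u)\le H(Z_{\cN(u)})\le hM\). Define
\[
\varepsilon_u^\bd=H(X^\bd_{\cN(u)}\given Z_u,W_{d_u})
=H(X^\bd_{\cN(u)}\given Z_u)-1.
\]
Each broadcast has at most \(h\) receivers, so
\(0\le\sum_u\varepsilon_u^\bd\le hR-K\). In particular, \(R\ge K/h\).

\emph{Proof of \eqref{eq:saturation}.}
For \(0\le k\le K\), let \(\cD_k\) be the set of demands in which all users
\(u>k\) request file \(1\), and let \(Y_v^k=(X_v^\bd)_{\bd\in\cD_k}\). User
\(k\) requests only file \(1\) in \(\cD_{k-1}\), but it requests every file
somewhere in \(\cD_k\). Hence
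\[
N-1-\sum_{\bd}\varepsilon_k^\bd
\le H\bigl(W_{[N]}\given Z_k,W_1,Y^{k-1}_{\cN(k)}\bigr)
\le\sum_{v\in\cN(k)}H(Y_v^k\given Y_v^{k-1}).
\]
Sum over \(k\in[K]\). The sets \(\cD_k\) are nested, so the terms of sender
\(v\) add up to at most \(H(Y_v^K)\le M\). There are \(N^K\) demands, and
\eqref{eq:saturation} follows.

\emph{Proof of \eqref{eq:general}.}
Choose a uniform ordering \(u_1,\ldots,u_K\) of the users and an independent
uniform demand \(\bd\). Entropies below are computed for fixed values of
these choices. Let \(T^0\) be constant, and obtain \(T^k\) by applying
Lemma~\ref{lem:copy} to \(T^{k-1}\), \(u_k\), and \(d_{u_k}\). Then \(T^k\)
depends only on the first \(k\) users and their requests. Telescoping
\eqref{eq:drop} gives
\begin{equation}
R\ge\sum_{k=0}^{K-1}
H\bigl(W_{d_{u_{k+1}}}\given Z_{u_{k+1}},T^k_{\cN(u_{k+1})}\bigr).
\label{eq:chain}
\end{equation}

Fix the first \(k\) users and their requests. By \eqref{eq:growth},
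\(\sum_v\iota_v(T^k)\le k(hM+1-N)\). A sender with \(\iota_v(T^k)>0\) is
adjacent to one of these users, so it is adjacent to \(u_{k+1}\) with
probability at most \((h-1)/(K-k)\). Put \(\gamma=(h-1)(hM+1-N)/N>0\). Average
term \(k\) of \eqref{eq:chain} first over the next request, using
subadditivity and \eqref{eq:leak}, and then over the next user. The result is
at least \(\varphi(k/K)\), where
\[
\varphi(t)=\max\Bigl\{0,\;1-\frac{\gamma t}{1-t}\Bigr\}.
\]
This function is nonincreasing. On \([0,1/(1+\gamma)]\) it is concave and
falls from \(1\) to \(0\). Thus
\(R\ge K\int_0^1\varphi(t)\,dt\ge K/(2+2\gamma)\), which is
\eqref{eq:general}.
\end{IEEEproof}

\subsection{Factor-3 Guarantee and Comparison with the Cycle}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:general}]
Put \(m=(M+1)/N\ge1/h\) and \(\beta(x)=1+(h-1)(hx-1)\). If
\(\rho_h(m)\le3/h\), then \eqref{eq:three} follows from \(R\ge K/h\).
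Otherwise \(m=(1-t)m_g+tm_{g+1}\) for some \(t\in[0,1]\) and some \(g\) with
\(h\ge3g+1\). For \(j\in\{g,g+1\}\),
\[
\beta(m_j)=\frac{j(h-2)+2}{h+1-j}\le j\,\frac{h-1}{h-g}\le j\,\frac{3g}{2g+1}.
\]
The first inequality is an equality if \(j=1\), and follows by comparing
numerators and denominators if \(j\ge2\). Since \(\beta\) is affine,
\[
\beta(m)\rho_h(m)\le\frac{3g}{2g+1}\cdot\frac{(g+t)(g+1-t)}{g(g+1)}
\le\frac{3(2g+1)}{4(g+1)}<\frac32.
\]
By \eqref{eq:general}, \(R\ge K/(2\beta(m))\ge K\rho_h(m)/3\). The remaining
claims follow from \eqref{eq:curve}, from \eqref{eq:saturation}, and from
\eqref{eq:face} with \(g=h\).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cycle}]
With \(g=h/2\), the memory in \eqref{eq:face} is \(2N/(h+2)+1+2/h\), which is
at most \(2N/h\) for large \(N\). For the cycle, \cite[Lemma~3]{FLK} states
the following. If \(N\ge K\ge h+1\), \(s\) is an integer with
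\(1\le s<h/2\), and \(\Gamma=((s-1)M+1)/(N-s)<1\), then every secure scheme
has \(R\ge(Ks/h)(1-\Gamma)\). Take \(s=h/4\) and \(M=2N/h\). Then
\(\Gamma\to1/2-2/h\) as \(N\to\infty\), so \(R\ge K/8\) for large \(N\).
\end{IEEEproof}

\section{Non-Secure Benchmark}
\label{sec:ns}

Without secrecy the keys are unnecessary, and the gap in
Corollary~\ref{cor:filewise} closes.

\begin{theorem}[Exact non-secure file-wise tradeoff]
\label{thm:ns}
Every cube network achieves, without secrecy, the piecewise linear curve
through
\begin{equation}
(M,R)=\Bigl(\frac{N}{h+2-g},\;\frac Kg\cdot\frac{h+1-g}{h+2-g}\Bigr),
\qquad g=1,\ldots,h+1.
\label{eq:ns}
\end{equation}
If \(N\ge h\), no file-wise scheme on an \(h\)-channel network has
\(M<N/(h+1)\) or lies below this curve. The curve is then the exact file-wise
tradeoff of every \(h\)-channel cube network. For \(M\in[N/2,N]\), no scheme
of any kind on a graph of maximum degree at most \(h\) lies below it.
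\end{theorem}

\begin{IEEEproof}
For \(g\le h\), omit the keys in Section~\ref{sec:face} and use all \(z+D\)
coefficients of \(p_n\) as file symbols. Recovery is unchanged, and
\(M=Nz/(z+D)\) and \(R=KD/(g(z+D))\) agree with \eqref{eq:ns}. For \(g=h+1\),
store the whole library.

Apply Theorem~\ref{thm:filewise} with \(f=1-M/N\). The case \(a=0\) gives
\(M\ge N/(h+1)\). At the point with index \(g\le h\), we have
\((M/N,R/K)=f\cdot(m_g,1/g)\). By \eqref{eq:segment}, inequality
\(a\in[h-1]\) is tight at the points \(g=a\) and \(g=a+1\). Inequality
\(a=h\) reads \(R\ge(K/h)(1-M/N)\) and is tight at \(g=h\) and \(g=h+1\). All
these inequalities are affine in \((M,R)\), so they give the entire curve.

The last inequality holds for every scheme and graph. Indeed,
\(\sum_uH(W_{d_u}\given Z_u)\le hR\) for every demand, and the left side has
mean at least \(K(1-M/N)\) over a uniform demand.
\end{IEEEproof}

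For comparison, the non-secure lifting of \cite{FLK} reaches the line
\(R=(K/h)(1-M/N)\) at \(M=hN/(h+1)\).

\section{Conclusion}

Among secure D2D networks of the same degree \(h\), the choice of graph can
change the optimal load by a factor of order \(h\). Placing shares on
hypercube faces attains \(N/M+K/R=h+1\) at \(h\) points in the large-library
limit, where no linear scheme on any graph of that degree does better. The
construction is also optimal within two file units for file-wise schemes on
\(h\)-channel networks with \(N\ge h\). For unrestricted schemes it is within
a factor \(3\) in load, given three extra file units.

It remains open whether a nonlinear scheme can exceed the limit \(h+1\). On
an \(h\)-channel network, such a scheme could not be file-wise. The best
topology with fewer than \(2^h\) users is also unknown.

\appendices
\section{Proof of Theorem~\ref{thm:linear}}
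\label{app:linear}

We identify each linear variable with the span of its coordinate functionals
and divide dimensions by the file length, so that dimension equals entropy.
Write \(\dim(U\given V)=\dim(U+V)-\dim V\). The demand \(\bd\) is uniform on
\([N]^K\), and
\[
X_v^\bd\subseteq Z_v,\qquad
W_{d_u}\subseteq Z_u+\sum_{v\in\cN(u)}X_v^\bd.
\]
After a lemma on subspaces, we cut each cache into pieces, prove one
inequality for each receiver and one for each piece, and add them.

\subsection{An Uncrossing Lemma}

For subspaces \(A_1,\ldots,A_k\) of a space \(P\), set \(\sA_i^0=P\) for
\(i\le0\) and \(\sA_i^0=0\) for \(i\ge1\). Define
\[
\sA_i^j=\sA_i^{j-1}+\bigl(\sA_{i-1}^{j-1}\cap A_j\bigr),\qquad j\in[k].
\]
For coordinate subspaces, \(\sA_i^j\) is spanned by the coordinates lying in
at least \(i\) of \(A_1,\ldots,A_j\). In general, induction shows that
\(\sA_i^j\) decreases in \(i\), equals \(P\) for \(i\le0\), and vanishes for
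\(i>j\). For any subspace \(X\subseteq P\),
\[
\dim(X\cap\sA_i^j)\ge\dim(X\cap\sA_i^{j-1})
+\dim(X\cap A_j\cap\sA_{i-1}^{j-1})-\dim(X\cap A_j\cap\sA_i^{j-1}),
\]
with equality if \(X=P\). Summing over \(i\ge1\) and inducting on \(j\) gives
\begin{equation}
\sum_{i\ge1}\dim(X\cap\sA_i^j)\ge\sum_{l\le j}\dim(X\cap A_l),\qquad
\sum_{i\ge1}\dim\sA_i^j=\sum_{l\le j}\dim A_l.
\label{eq:levels}
\end{equation}

\begin{lemma}
\label{lem:uncross}
Let \(C_j\subseteq A_j\) for \(j\in[k]\), and build
\(\sC_i^j\subseteq\sA_i^j\) from the \(C_j\) by the same recursion. Put
\[
\delta_{i,j}=\dim\bigl(\sA_i^{j-1}\given\sC_i^{j-1}+C_j\bigr)
-\dim\bigl(\sA_i^{j-1}\given\sC_i^{j-1}+A_j\bigr).
\]
Then every subspace \(X\subseteq P\) satisfies
\begin{equation}
\sum_{j=1}^k\dim(X\cap A_j)\le\sum_{i\ge0}\dim(X\cap\sC_i^k)
+\sum_{j=1}^k\sum_{i\ge1}\delta_{i,j}.
\label{eq:uncross}
\end{equation}
\end{lemma}

\begin{IEEEproof}
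Let \(\eta_j=\sum_{i\ge1}\dim(\sA_i^j\given\sC_{i-1}^j)\), so \(\eta_0=0\). We
have
\[
\dim(X\cap\sA_i^k)\le\dim(X\cap\sC_{i-1}^k)+\dim(\sA_i^k\given\sC_{i-1}^k).
\]
By \eqref{eq:levels}, it suffices to prove
\(\eta_j\le\eta_{j-1}+\sum_{i\ge1}\delta_{i,j}\).

Fix \(j\) and omit the superscript \(j-1\). Since \(\sC_i\subseteq\sA_i\), the
modular law gives
\[
\delta_{i,j}=\dim\bigl(\sA_i\cap A_j\given\sC_i+(\sA_i\cap C_j)\bigr).
\]
Also put
\[
\zeta_i=\dim(\sA_i\cap C_j\given\sC_{i-1})
=\dim(\sA_i\cap C_j\given\sC_{i-1}\cap C_j).
\]
Start from \(\sC_{i-1}^j=\sC_{i-1}+(\sC_{i-2}\cap C_j)\) and add three
subspaces in turn. Adding \(\sA_{i-1}\cap C_j\) raises the dimension by at
most \(\zeta_{i-1}\). Adding \(\sA_{i-1}\cap A_j\) then raises it by at most
\(\delta_{i-1,j}\). Finally, adding \(\sA_i\) raises it by at most
\[
\dim\bigl(\sA_i\given\sC_{i-1}+(\sA_i\cap C_j)\bigr)
=\dim(\sA_i\given\sC_{i-1})-\zeta_i.
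\]
The resulting space contains \(\sA_i^j\). Hence
\[
\dim(\sA_i^j\given\sC_{i-1}^j)\le\dim(\sA_i\given\sC_{i-1})
+\delta_{i-1,j}+\zeta_{i-1}-\zeta_i.
\]
Sum over \(i\ge1\) and use \(\zeta_0=\delta_{0,j}=0\).
\end{IEEEproof}

\subsection{Pieces of a Cache}

Fix a sender \(v\), and let \(\xi(T)=\E\dim(X_v^\bd\cap T)\) for subspaces
\(T\subseteq Z_v\). Build a chain \(0=T_0\subsetneq T_1\subsetneq\cdots\)
ending at \(Z_v\) by choosing each \(T_i\) to maximize
\[
\frac{\xi(T_i)-\xi(T_{i-1})}{\dim T_i-\dim T_{i-1}}.
\]
These ratios are nonincreasing, because otherwise two consecutive steps could
be merged into a better one. Call \(P=T_i/T_{i-1}\) a \emph{piece} of \(v\).
Let \(X_P\) be the image of \(X_v^\bd\cap T_i\) in \(P\), and set
\[
\mu_P=\frac{\dim P}{N},\qquad r_P=\E\dim X_P,\qquad
s_P=\frac{\mu_P}{\mu_P+r_P}\in(0,1].
\]
Then \(s_P\) is nondecreasing along the chain. For a fixed subspace
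\(Y=T/T_{i-1}\) of \(P\), the modular law gives
\(\E\dim(X_P\cap Y)=\xi(T)-\xi(T_{i-1})\). The choice of \(T_i\) therefore
implies
\begin{equation}
s_P\,\E\dim(X_P\cap Y)\le(1-s_P)\frac{\dim Y}{N}.
\label{eq:stable}
\end{equation}
Summed over the pieces of all senders,
\begin{equation}
\sum_P\mu_P\le\frac{KM}{N},\qquad\sum_Pr_P\le R.
\label{eq:budgets}
\end{equation}

\subsection{The Receiver Inequality}

Fix \(u\), and let \(\Omega=\bigoplus_{v\in\cN(u)}Z_v\) be the external direct
sum. Let \(\overline W_n\) be the image of \(W_n\) modulo \(Z_u\), and let
\(\overline W=\sum_n\overline W_n\). Then \(\dim\overline W\ge fN\). Define
\(\pi_u:\Omega\to\overline W\) by adding the components, reducing modulo
\(Z_u\), and applying a fixed projection onto \(\overline W\). By decodability,
\(\pi_u\) maps
\[
U_u=\Bigl(\bigoplus_{v\in\cN(u)}X_v^\bd\Bigr)\cap\pi_u^{-1}(\overline W_{d_u})
\]
onto \(\overline W_{d_u}\). In particular, \(\pi_u\) is surjective. Write
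\(\Lambda_u=\ker\pi_u\).

Merge the pieces of the neighbors of \(u\) into one list \(P_1,P_2,\ldots\)
with nondecreasing \(s_P\), preserving the order within each sender. This
gives a chain \(0=\Omega_0\subset\Omega_1\subset\cdots\) ending at \(\Omega\).
Each \(\Omega_j\) is a direct sum of members of the senders' chains, and
\(\Omega_j/\Omega_{j-1}=P_j\). For \(V\subseteq\Omega\), let \(V[P_j]\) be the
image of \(V\cap\Omega_j\) in \(P_j\). This operation preserves inclusions,
and
\begin{equation}
\sum_{i>j}\dim V[P_i]=\dim(V\given\Omega_j),\qquad U_u[P]\subseteq X_P.
\label{eq:graded}
\end{equation}
Define
\[
x_{u,P}=\E\dim U_u[P],\qquad y_{u,P}=\frac{\dim P-\dim\Lambda_u[P]}{N}.
\]
For every \(j\ge0\),
\begin{align*}
\sum_{i>j}x_{u,P_i}=\E\dim(U_u\given\Omega_j)
&\ge\frac1N\sum_{n=1}^N\dim(\overline W_n\given\pi_u\Omega_j)
\ge\frac1N\dim(\overline W\given\pi_u\Omega_j)\\
&=\frac1N\dim(\Omega\given\Lambda_u+\Omega_j)=\sum_{i>j}y_{u,P_i}.
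\end{align*}
The weights \(s_{P_i}\) are nonnegative and nondecreasing, so summation by
parts gives \(\sum_Ps_Px_{u,P}\ge\sum_Ps_Py_{u,P}\). Also
\(\sum_Py_{u,P}=\dim\overline W/N\ge f\). Hence, summing over the pieces of the
neighbors of \(u\),
\begin{equation}
\sum_P\bigl[s_Px_{u,P}+(1-s_P)y_{u,P}\bigr]\ge f.
\label{eq:receiver}
\end{equation}

\subsection{The Sender Inequality}

We generate the uniform demand in a way that makes the error terms of
Lemma~\ref{lem:uncross} small. Let \(L=\lceil\sqrt{2hN}\rceil\). Each user
\(u\) draws uniform file indices \(n_{u,1},\ldots,n_{u,L}\) and a uniform
\(\ell_u\in[L]\), with all draws independent. It requests
\(d_u=n_{u,\ell_u}\). In the notation of user \(u\), put
\[
B_u(\ell)=\pi_u^{-1}\Bigl(\sum_{t\le\ell}\overline W_{n_{u,t}}\Bigr),\qquad
B_u^-=B_u(\ell_u-1),\qquad B_u^+=B_u(\ell_u).
\]
The demand is independent of \((B_u^-)_{u\in[K]}\). Moreover,
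\(\Lambda_u\subseteq B_u^-\subseteq B_u^+\), \(U_u\subseteq B_u^+\), and
\begin{equation}
\dim(B_u^+/B_u^-)\le1,\qquad\E\dim(B_u^-/\Lambda_u)\le\frac{L-1}{2}.
\label{eq:small}
\end{equation}

Let \(P\) be a piece of a sender with neighbors \(u_1,\ldots,u_k\), where
\(k\le h\). Apply Lemma~\ref{lem:uncross} with \(X=X_P\),
\(A_j=B_{u_j}^+[P]\), and \(C_j=B_{u_j}^-[P]\). Since
\(U_{u_j}[P]\subseteq X_P\cap A_j\), the left side of \eqref{eq:uncross} has
mean at least \(\sum_jx_{u_j,P}\).

The spaces \(\sC_i^k\) are independent of the demand. We may therefore apply
\eqref{eq:stable} conditionally on them. With \eqref{eq:levels} and
\(\sC_0^k=P\), this gives
\[
s_P\sum_{i\ge0}\E\dim(X_P\cap\sC_i^k)
\le\frac{1-s_P}{N}\Bigl(\dim P+\sum_j\E\dim C_j\Bigr).
\]

The spaces \(\sA_i^{j-1}\) and \(\sC_i^{j-1}\) do not depend on the draws of
\(u_j\). Fix every draw except \(\ell_{u_j}\). Then \(\delta_{i,j}\) is a
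uniformly chosen one of the \(L\) decrements of the nonincreasing sequence
\[
\dim\bigl(\sA_i^{j-1}\given\sC_i^{j-1}+B_{u_j}(\ell)[P]\bigr),
\qquad\ell=0,\ldots,L.
\]
Thus \(\E\delta_{i,j}\le\E\dim(\sA_i^{j-1}/\sC_i^{j-1})/L\). By
\eqref{eq:levels},
\[
\sum_j\sum_{i\ge1}\E\delta_{i,j}
\le\frac1L\sum_j\sum_{l<j}\E\dim(A_l/C_l)
\le\frac hL\sum_j\E\dim(A_j/C_j).
\]
Take expectations in \eqref{eq:uncross}, multiply by \(s_P\le1\), and add
\((1-s_P)\sum_jy_{u_j,P}\). We obtain
\begin{multline}
\sum_j\bigl[s_Px_{u_j,P}+(1-s_P)y_{u_j,P}\bigr]
\le(h+1)(1-s_P)\mu_P\\
+\sum_j\Bigl[\frac1N\E\dim\bigl(C_j/\Lambda_{u_j}[P]\bigr)
+\frac hL\E\dim(A_j/C_j)\Bigr].
\label{eq:sender}
\end{multline}

\subsection{Summation over the Network}

Add \eqref{eq:sender} over the pieces of all senders and group the terms by
receiver. By \eqref{eq:receiver}, the left side is at least \(Kf\). By
\eqref{eq:graded} with \(j=0\) and \eqref{eq:small}, the error terms of each
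receiver total at most \((L-1)/(2N)+h/L\le\sqrt{2h/N}\). Therefore
\[
K\Bigl(f-\sqrt{2h/N}\Bigr)\le(h+1)\sum_P\frac{\mu_Pr_P}{\mu_P+r_P}.
\]
The function \(\mu r/(\mu+r)=\min_{t\in[0,1]}[t^2r+(1-t)^2\mu]\) is
superadditive and nondecreasing in each argument. By \eqref{eq:budgets}, the
last sum is at most \(K/(N/M+K/R)\). This proves \eqref{eq:linear}.

\section{Proof of Theorem~\ref{thm:filewise}}
\label{app:filewise}

Select an ordered list of \(h\) distinct files and rename them
\(1,\ldots,h\). Condition all entropies on \(Q_0\) and on \((W_n,Q_n)\) for
the other files. This does not change the law of the selected files and their
seeds, and it makes \(Z_v\) equivalent to \(Z_{v,[h]}\). For \(i\in[h]\), let
\(X_v^i\) be the broadcast of \(v\) when every user \(u\) requests file
\(\min\{c(u)+i-1,h\}\). Define
\[
\theta_v(i,n)=I\bigl(Z_{v,n};X_v^{[i]}\given Z_{v,<n}\bigr),
\qquad1\le i\le n\le h.
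\]

We need a telescoping identity similar to the Csisz\'ar sum identity. Fix
\(j\in[h]\), and put \(n_i=j+i-1\) and \(k=h+1-j\). If \(X^1,\ldots,X^k\) are
functions of \((Y_{[h]},B)\), then
\begin{equation}
\sum_{i=1}^{k}I\bigl(Y_{n_i};X^{[i]}\given Y_{<n_i},B\bigr)
=\sum_{i=1}^{k}H\bigl(X^i\given X^{<i},Y_{<n_i},B\bigr).
\label{eq:identity}
\end{equation}
Indeed, let \(\tau_i=H(X^{[i]}\given Y_{[n_i]},B)\). Term \(i\) on the right
exceeds term \(i\) on the left by \(\tau_i-\tau_{i-1}\), and
\(\tau_0=\tau_k=0\).

Fix a user \(u\) and take \(j=c(u)\). First apply \eqref{eq:identity} with
\[
Y_n=(Z_{v,n})_{v\in\cN(u)},\qquad X^i=X^i_{\cN(u)},\qquad B=Z_u.
\]
For \(n=n_i\), the pair \((X^i,B)\) determines \(W_n\). Term \(i\) on the left
is therefore at least
\[
I(Y_n;W_n\given Y_{<n},Z_u)=I(Y_n;W_n\given Z_{u,n})=H(W_n\given Z_{u,n}).
\]
Both equalities use independence across files, the second in the form
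\(H(W_n\given Y_n,Z_{u,n})=H(W_n\given Z_{\cN(u)},Z_u)=0\). By subadditivity,
the right side of \eqref{eq:identity} is at most
\[
\sum_{v\in\cN(u)}\sum_{i=1}^{k}H\bigl(X_v^i\given X_v^{<i},Z_{v,<n_i}\bigr).
\]
Now apply \eqref{eq:identity} to each neighbor \(v\) separately, with
\(Y_n=Z_{v,n}\), \(X^i=X_v^i\), and constant \(B\). This gives
\begin{equation}
\sum_{n=c(u)}^hH(W_n\given Z_{u,n})
\le\sum_{v\in\cN(u)}\;\sum_{n=c(u)}^h\theta_v\bigl(n-c(u)+1,\,n\bigr).
\label{eq:diagonal}
\end{equation}

User \(u\) uses only the entries \(\theta_v(i,n)\) with \(n-i=c(u)-1\). The
neighbors of a sender have distinct channels, so no entry is used twice. Each
row of entries satisfies
\[
\sum_{n=i}^h\theta_v(i,n)
=I\bigl(Z_{v,i},\ldots,Z_{v,h};X_v^{[i]}\given Z_{v,<i}\bigr)
\le\min\Bigl\{\sum_{l=1}^iH(X_v^l),\;\sum_{n=i}^hH(Z_{v,n})\Bigr\}.
\]
Sum \eqref{eq:diagonal} over \(u\), using the first bound for \(i\le a\) and
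the second for \(i>a\):
\[
\sum_u\sum_{n=c(u)}^hH(W_n\given Z_{u,n})
\le\binom{a+1}{2}R+\sum_v\sum_{i=a+1}^h\sum_{n=i}^hH(Z_{v,n}).
\]

The entropies in this inequality are unaffected by the conditioning. Over the
full library, file-wise placement gives \(\sum_{n=1}^NH(Z_{v,n})\le M\) and
\(\sum_{n=1}^NH(W_n\given Z_{u,n})=H(W_{[N]}\given Z_u)\ge fN\). Averaging
over all ordered lists of \(h\) files yields
\[
f\sum_u\bigl(h+1-c(u)\bigr)
\le\binom{a+1}{2}R+\binom{h-a+1}{2}\frac{KM}{N}.
\]
The map \(h+1-c\) is also a valid channel assignment. Adding the inequalities
for the two assignments and dividing by \(K\) proves \eqref{eq:filewise}.

\end{document}
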